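\documentclass{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,enumerate,cite}
\usepackage[linesnumbered,ruled]{algorithm2e}
\newtheorem{mydef}{Definition}
\newtheorem{mythm}{Theorem}
\newtheorem{mylem}{Lemma}
\newtheorem{mypro}{Proposition}
\newtheorem{myexm}{Example}
\DeclareMathOperator{\lcm}{lcm}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\poly}{poly}
\newcommand{\Ki}{K_{\rm ins}}
\newcommand{\Kt}{K_{\rm traj}}

\title{How Far Ahead Can an Intention Leak? The Exact Step Bound and the Complexity of Pre-Opacity in Discrete-Event Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies pre-opacity, which requires that an eavesdropper cannot predict a visit to a secret state $K$ or more steps in advance. For live systems with $n$ states, Yang and Yin showed that $K$-step instant pre-opacity stops depending on $K$ at $K=2^n-1$. They verified it by searching $2^n$ future instants, with a time bound of order $(K+2^n)4^n$ up to polynomial factors, and proved PSPACE-hardness. We show that, with $s$ secret states and $1\le s<n$, the dependence on $K$ stops at $s(n-1)+1$, and that this value is exact for all such $n$ and $s$. For $n\ge36$, we also determine the exact length of the search window for systems with at most $s$ secret states. We then verify instant and trajectory pre-opacity, for all $K$ at once, in $O((\ell+1)2^n)$ word operations after reading the input, where $\ell$ is the number of observable events. A second algorithm takes time $3^{s/3}$ per observer state, up to polynomial factors. Both properties are PSPACE-complete. Unless the Strong Exponential Time Hypothesis fails, the base $2$ cannot be lowered, even for deterministic systems with one secret state, one initial state and two observable events, the number of unobservable events being unrestricted. Finally, we give an asymptotically exact step bound for secrets described by sequence patterns.
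\end{abstract}

\begin{IEEEkeywords}
Discrete-Event Systems, Pre-Opacity, Prediction, Computational Complexity
\end{IEEEkeywords}

\section{Introduction}
Opacity expresses that a partially-observed discrete-event system (DES) never gives a passive intruder conclusive evidence of a secret; see \cite{survey} for a recent overview. Most of its variants protect the present or the past. Yang and Yin \cite{YY} introduced \emph{pre-opacity} to protect the future. In $K$-step \emph{instant} pre-opacity, the intruder tries to name an instant, at least $K$ steps away, at which the state is certain to be secret. In $K$-step \emph{trajectory} pre-opacity, it only tries to establish that such a visit is unavoidable.

For a system with $n$ states and $\ell$ observable events, the following is proved in \cite{YY}.
\begin{itemize}
\item Instant pre-opacity is the same property for all $K\ge2^n-1$, and it can be checked on a window of $2^n$ instants.
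\item The instant and trajectory versions can be verified in time $O(\ell^2n(K+2^{n-1})4^n)$ and $O(K\ell^2n2^n)$, respectively.
\item Both verification problems are PSPACE-hard.
\end{itemize}
Later work treats continuous systems \cite{hou} and supervisor synthesis \cite{cui}. We are not aware of later improvements of the bounds above.

In this paper, we sharpen all three results. Let the system be live and have $s$ secret states, $1\le s<n$. We prove that the exact step bound is
\[
s(n-1)+1
\]
(Theorem~\ref{thm:step}). Thus it is linear in $n$ when the number of secret states is fixed. For $n\ge36$ and at most $s$ secret states, we determine the shortest sufficient window (Theorem~\ref{thm:window}). We show that at most $s(n-1)+1+3^{s/3}$ suitably chosen instants need to be tested for each state estimate (Theorem~\ref{thm:test}). We compute the least admissible $K$ for both notions in $O((\ell+1)2^n)$ word operations after reading the input (Theorem~\ref{thm:alg}). Finally, we prove PSPACE-completeness and, under the Strong Exponential Time Hypothesis (SETH), optimality of the base $2$ (Theorems~\ref{thm:pspace} and~\ref{thm:seth}).

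The step bound is related to the theory of Boolean matrices. Powers of an $n\times n$ Boolean matrix are periodic from exponent $(n-1)^2+1$ on \cite{wielandt,schwarz}, and the period is at most Landau's function, as in the theory of unary automata \cite{chrobak}. These classical facts already imply the case $s=n-1$ of our bound, and a running time of $2^{n+o(n)}$. For \emph{primitive} transition graphs, the bound $s(n-1)+1$ is, after reversing the edges, the bound on upper generalized exponents conjectured by Brualdi and Liu \cite{BL} and proved by Liu and Li \cite{LL}. Such exponents have also been studied without primitivity \cite{SH}, but they measure when a reachable set becomes the whole state space, which need never happen in a DES. Our bound holds for every live transition graph, including reducible and periodic ones.

For other notions of opacity, Balun and Masopust \cite{BM} gave verification algorithms whose cost is independent of $K$. The closest lower bounds we know are those of Balun, Masopust and Osi\v{c}ka \cite{BMO} for the standard notions on nondeterministic automata. They exclude time $2^{n/(2+\varepsilon)}$ under SETH when the observable alphabet is unbounded, and time $2^{o(n)}$ under the Exponential Time Hypothesis (ETH) when it is binary. Our bound for pre-opacity excludes time $2^{(1-\varepsilon)n}$ with two observable events.

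Section~\ref{sec:2} fixes the model. Section~\ref{sec:3} proves the step and window bounds. Section~\ref{sec:4} contains the algorithms and the lower bounds. Section~\ref{sec:5} treats sequence patterns, and Section~\ref{sec:6} concludes.

\section{Preliminaries}\label{sec:2}

\subsection{System Model}
We use the model of \cite{YY}. A system is an automaton $G=(X,E,f,X_0)$ with finite state set $X$, finite event set $E$, partial deterministic transition function $f:X\times E\to X$, and nonempty set $X_0$ of initial states. The function $f$ is extended to strings as usual. Every system is assumed \emph{live}: each state has an outgoing transition. We write $n=|X|$, and $|G|$ for the length of the description of $G$.

The \emph{graph} of $G$ has an edge $x\to y$ if $f(x,\sigma)=y$ for some event $\sigma$. For $q\subseteq X$, let $R_k(q)$ be the set of endpoints of walks of length $k$ that start in $q$. Then $R_{j+k}(q)=R_j(R_k(q))$, and $R_k(q)\neq\emptyset$ whenever $q\ne\emptyset$. We write $\dist(q,q')$ for the length of a shortest walk from $q$ to $q'$, or $\infty$ if there is none. Braces around singletons are omitted.

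A \emph{cyclic component} is a strongly connected component $C$ that contains a cycle. Its \emph{period} $d\le|C|$ is the greatest common divisor of the lengths of its closed walks. We use two standard facts \cite[Ch.~3]{BR}. All walks from one given state of $C$ to another have the same length modulo $d$. Each state of $C$ lies on closed walks of all sufficiently large lengths divisible by $d$.

\subsection{Intruder Model and Pre-Opacity}
The events are split into observable events $E_o$ and unobservable events $E_{uo}$, and $\ell=|E_o|$. For $q\subseteq X$ and $\sigma\in E_o$, put
\[
f_{obs}(q,\sigma)=\{f(x,w\sigma):x\in q,\ w\in E_{uo}^*\},
\]
where undefined values are omitted. The intruder's \emph{estimate} is initially $X_0$ and is updated by $f_{obs}$ at each observed event. The set of nonempty estimates obtained in this way is denoted by $Q_{obs}$; it is the state set of the \emph{observer}.

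Let $X_S\subseteq X$ be the set of secret states, and let $s=|X_S|$. The following restates \cite[Defs.~2 and~3]{YY} in terms of walks.

\begin{mydef}[Pre-Opacity]
System $G$ is \emph{$K$-step instant pre-opaque} if, for all $q\in Q_{obs}$ and $k\ge K$, there is a walk $x_0,\dots,x_k$ with $x_0\in q$ and $x_k\notin X_S$. It is \emph{$K$-step trajectory pre-opaque} if the walk can always be chosen with $x_K,\dots,x_k\notin X_S$.
\end{mydef}

Both properties always hold if $s=0$ and always fail if $s=n$, so we assume $1\le s<n$. Both are preserved when $K$ increases. Let $\Ki(G)$ and $\Kt(G)$ be the least $K$ for which they hold, or $\infty$ if there is no such $K$. These two \emph{indices} answer the verification problems for all $K$ at once.

For nonempty $q\subseteq X$, define the set of \emph{revealing instants}
\[
V(q)=\{k\ge0:R_k(q)\subseteq X_S\},
\]
and let $\kappa(q)=\sup\{k+1:k\in V(q)\}$, with $\sup\emptyset=0$. Then
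\begin{equation}\label{eq:ins}
\Ki(G)=\max_{q\in Q_{obs}}\kappa(q).
\end{equation}
Let $\mathcal N$ be the set of states at which some infinite walk of non-secret states begins. By \cite[Thm.~3]{YY}, $G$ is $K$-step trajectory pre-opaque if and only if $R_K(q)\cap\mathcal N\ne\emptyset$ for every $q\in Q_{obs}$. Every state of $\mathcal N$ has a successor in $\mathcal N$, so
\begin{equation}\label{eq:traj}
\Kt(G)=\max_{q\in Q_{obs}}\dist(q,\mathcal N).
\end{equation}

\section{Properties of Pre-Opacity}\label{sec:3}
In this section, we first determine how large a finite index can be, and then how long a search window must be. Throughout, let
\[
T=s(n-1)+1.
\]

\subsection{The Exact Bound on $K$}
The key observation is that a reachable set that is still small after many steps cannot acquire new states in later periods. We use the classical argument of growing sets along a cycle (cf.\ \cite{DM}). The cycle is chosen at the first repetition of a given walk, which makes any assumption on connectivity unnecessary.

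\begin{mylem}\label{lem:growth}
Let $q\subseteq X$ be nonempty and let $k>(n-1)|R_k(q)|$. Then $R_{k+M}(q)\subseteq R_k(q)$ for every positive multiple $M$ of $n!$.
\end{mylem}
\begin{proof}
Put $r=|R_k(q)|\ge1$, so that $k\ge n$. Suppose that a walk $x_0,\dots,x_{k+M}$ leads from $q$ to a state $y\notin R_k(q)$. We first find $a$ and $c$ such that $x_a$ lies on a cycle of length $c$ and
\begin{equation}\label{eq:ac}
1\le c\le n-1,\qquad a+c\le n.
\end{equation}
The first repetition $x_a=x_{a+c}$ on the walk has $a+c\le n$. It satisfies \eqref{eq:ac} unless $a=0$ and $c=n$. In that case $x_0,\dots,x_{n-1}$ form a Hamiltonian cycle. If the graph had no further edge, then $R_n$ would be the identity and $y\in R_k(q)$. Hence there is an edge $x_i\to x_j$ with $0\le i,j<n$ and $j\not\equiv i+1\pmod n$. If $j\le i$, take $a=j$ and $c=i-j+1$; here $c<n$ since $(i,j)\ne(n-1,0)$. If $j\ge i+2$, take $a=0$ and $c=n-(j-i-1)$. In both cases \eqref{eq:ac} holds.

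Write $k-a=b+hc$ with $0\le b<c$, and let $Z_i=R_{b+ic}(x_a)$. Since $x_a\in R_c(x_a)$, we have $Z_i\subseteq Z_{i+1}$. Since $Z_{i+1}=R_c(Z_i)$, the sequence is constant as soon as two consecutive terms agree. Now $Z_h\subseteq R_k(q)$ does not contain $y$, whereas $Z_{h+M/c}$ does. Therefore
\[
\emptyset\ne Z_0\subsetneq Z_1\subsetneq\dots\subsetneq Z_h\subseteq R_k(q),
\]
and $h\le r-1$. By \eqref{eq:ac},
\[
k\le(a+c-1)+(r-1)c\le r(n-1),
\]
which contradicts the hypothesis.
\end{proof}

\begin{mythm}\label{thm:step}
Let $G$ have $n$ states and $s$ secret states, $1\le s<n$.
\begin{enumerate}[(i)]
\item For all $K,K'\ge s(n-1)+1$, $K$-step and $K'$-step instant pre-opacity of $G$ are equivalent.
\item For all $K,K'\ge n-1$, $K$-step and $K'$-step trajectory pre-opacity of $G$ are equivalent.
\end{enumerate}
For every such $n$ and $s$, neither bound can be lowered, even for systems with one initial state and at most two events, whichever events are observable.
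\end{mythm}
\begin{proof}
(i) Let $q\in Q_{obs}$ and $k\in V(q)$ with $k\ge T$. Then $|R_k(q)|\le s$, so Lemma~\ref{lem:growth} gives $k+j\,n!\in V(q)$ for every $j\ge1$. By \eqref{eq:ins}, either $\Ki(G)\le T$ or $\Ki(G)=\infty$.

For sharpness, we use Wielandt's graph \cite{wielandt}. Let $W_{n,s}$ have states $0,\dots,n-1$, initial state $0$, secret states $n-s,\dots,n-1$, and transitions
\[
f(i,a)=(i+1)\bmod n,\qquad f(n-1,b)=1.
\]
Then $R_{n-1}(0)=\{n-1\}$, and $R_{n-1}(i)=\{i-1,i\}$ for $i\ge1$. By induction,
\[
R_{j(n-1)}(0)=\{n-j,\dots,n-1\}\qquad(1\le j<n).
\]
Thus $T-1\in V(X_0)$ and $\Ki(W_{n,s})\ge T$. The graph is strongly connected and has cycles of lengths $n$ and $n-1$, so its period is $1$. Hence $R_k(x)=X\not\subseteq X_S$ for all $x$ and all large $k$. The index is therefore finite, and so it equals $T$.

(ii) A finite distance in \eqref{eq:traj} is at most $n-1$. For sharpness, take the path $0\to1\to\dots\to n-1$ with a loop at $n-1$, initial state $0$, and $X_S=\{n-1-s,\dots,n-2\}$. Here $\mathcal N=\{n-1\}$, so the index is $n-1$.
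\end{proof}

\begin{myexm}
In $W_{5,2}$ we have $X_S=\{3,4\}$. The sets $R_k(0)$ for $k=3,\dots,9$ are
\[
\{3\},\{4\},\{0,1\},\{1,2\},\{2,3\},\{3,4\},\{0,1,4\}.
\]
Before observing anything, the intruder knows that the state will be secret after eight steps. The system is $9$-step instant pre-opaque, and $T=9$. The bound $2^n-1$ gives $31$.
\end{myexm}

\subsection{The Exact Search Window}
We next describe the revealing instants that recur forever. Fix a nonempty $q\subseteq X$. Let $C_1,\dots,C_h$ be the cyclic components reachable from $q$, with periods $d_1,\dots,d_h$, and put $p=\lcm(d_1,\dots,d_h)$. Let $t$ be the number of states that are reachable from $q$ and lie on no cycle. By liveness $h\ge1$, and clearly
\begin{equation}\label{eq:sum}
t+d_1+\dots+d_h\le n.
\end{equation}
Define
\begin{align*}
R^\infty_k(q)&=\textstyle\bigcup_{j\ge1}R_{k+j\,n!}(q),\\
V^\infty(q)&=\{k\ge0:R^\infty_k(q)\subseteq X_S\}.
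\end{align*}
Finally, choose $z_i\in C_i$, and let $A_i$ be the set of residues modulo $d_i$ of the numbers
\[
\dist(q,z_i)+\dist(z_i,y),\qquad y\in C_i\cap X_S.
\]

\begin{mypro}\label{pro:structure}
The following statements hold.
\begin{enumerate}[(i)]
\item If $k\in V^\infty(q)$ and $k\ge t$, then $k\in V(q)$.
\item For $k\ge T$, we have $k\in V(q)$ if and only if $k\in V^\infty(q)$.
\item Membership of $k$ in $V^\infty(q)$ depends only on $k\bmod p$.
\item If $k\in V^\infty(q)$, then $k\bmod d_i\in A_i$ for every $i$. In particular, each $C_i$ contains a secret state and $h\le s$.
\end{enumerate}
\end{mypro}
\begin{proof}
(i) A walk of length $k\ge t$ from $q$ visits a state that lies on a cycle. A shortest cycle through that state has length dividing $n!$, so the walk can be lengthened by $n!$ without changing its ends. Hence $R_k(q)\subseteq R_k^\infty(q)$.

(ii) One direction follows from Lemma~\ref{lem:growth}. The other follows from (i), since $t<n\le T$.

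(iii) Let $k'\equiv k\pmod p$ and $y\in R_k^\infty(q)$. A walk of length $k+j\,n!\ge n$ from $q$ to $y$ visits some $C_i$. For large $j'$, we can insert there a closed walk of length $k'-k+j'n!$, because this number is divisible by $d_i$. Thus $y\in R^\infty_{k'}(q)$. By symmetry, $R^\infty_k(q)=R^\infty_{k'}(q)$.

(iv) Follow a shortest walk from $q$ to $z_i$, and continue inside $C_i$ until the total length is $k+n!$. The endpoint $y$ lies in $C_i\cap X_S$. Reducing the length modulo $d_i$ gives $k\equiv\dist(q,z_i)+\dist(z_i,y)$.
\end{proof}

We say that \emph{a window of length $L$ suffices} for $G$ if, for all $q\in Q_{obs}$ and $K\ge0$,
\[
V(q)\cap[K,\infty)\ne\emptyset\ \Rightarrow\ V(q)\cap[K,K+L)\ne\emptyset.
\]
By \cite[Prop.~3]{YY}, length $2^n$ suffices. Define
\[
H(n,s)=\max\{t+\lcm(d_1,\dots,d_h)\},
\]
where the maximum ranges over all integers $1\le h\le s$, $t\ge0$ and $d_i\ge1$ that satisfy \eqref{eq:sum}. Then $H(n,s)\le n+\min\{n^s,g(n)\}$. Here Landau's function $g(n)=e^{(1+o(1))\sqrt{n\ln n}}$ is the largest least common multiple of positive integers with sum at most $n$ \cite{landau}.

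\begin{mythm}\label{thm:window}
Let $1\le s<n$. A window of length $\max\{T,H(n,s)\}$ suffices for every system with $n$ states and at most $s$ secret states. If $n\ge36$, then the least length that suffices for all these systems is exactly $H(n,s)$.
\end{mythm}
\begin{proof}
Both $T$ and $H(n,s)$ are nondecreasing in $s$, so for the first claim we may assume $|X_S|=s$. We apply Proposition~\ref{pro:structure}. If $V^\infty(q)=\emptyset$, then $V(q)\subseteq[0,T)$ by (ii), and length $T$ is enough. Otherwise $t+p\le H(n,s)$ by (iv) and \eqref{eq:sum}. By (iii) and (i), the $p$ consecutive integers starting at $\max\{K,t\}$ include an element of $V(q)$. It lies in $[K,K+t+p)$.

For the lower bound, take $t,d_1,\dots,d_h$ attaining $H(n,s)$. Their sum is $n$, since otherwise $t$ could be increased. Take disjoint cycles $\mathbb Z_{d_1},\dots,\mathbb Z_{d_h}$, and let $d_i-1$ be the only secret state of the $i$th cycle. If $t=0$, the states $0$ of the cycles are initial. If $t>0$, add a path of $t$ non-secret states, whose first state is the only initial state and whose last state leads, by distinct events, to the states $0$ of the cycles. Then $k\in V(X_0)$ if and only if $k\ge t$ and $k-t\equiv-1$ modulo every $d_i$. The least such $k$ is $H(n,s)-1$. For $K=0$, no window shorter than $H(n,s)$ contains it.

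It remains to show that $H(n,s)\ge T$ for $n\ge36$. For $s=1$, both equal $n$. For $s=2$, the coprime numbers $r=\lfloor(n-1)/2\rfloor$ and $r+1$ give $H(n,2)\ge n(n-2)/4\ge2n$. For $s\ge3$, put $r=2\lfloor n/6\rfloor\ge12$. The numbers $r-1,r,r+1$ are pairwise coprime and $3r\le n\le3r+5$. Hence
\[
H(n,s)\ge r^3-r\ge(3r+4)^2+1\ge(n-1)^2+1\ge T.\qedhere
\]
\end{proof}

\section{Verification of Pre-Opacity}\label{sec:4}
We now give a condition that involves few instants, derive two algorithms, and prove lower bounds for both running times.

\subsection{Necessary and Sufficient Condition for Instant Pre-Opacity}
Although the window can be superpolynomially long, it need not be scanned in full. With $p$, $d_i$ and $A_i$ defined from $q$ as above, let
\[
\mathcal T(q)=\{k\in[T,T+p):k\bmod d_i\in A_i\text{ for all }i\}.
\]

\begin{mythm}\label{thm:test}
System $G$ is $K$-step instant pre-opaque if and only if
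\[
\forall q\in Q_{obs},\ \forall k\in[K,T)\cup\mathcal T(q):\ R_k(q)\not\subseteq X_S.
\]
Moreover, $|\mathcal T(q)|\le\min\{3^{s/3},H(n,s)\}$.
\end{mythm}
\begin{proof}
By Proposition~\ref{pro:structure}(ii) and (iii), $V(q)$ is periodic from $T$ on, with period $p$. By (iv), its elements in $[T,T+p)$ belong to $\mathcal T(q)$. Thus $V(q)$ is infinite if it meets $\mathcal T(q)$, and is contained in $[0,T)$ otherwise. This proves the equivalence.

An element of $\mathcal T(q)$ is determined by its residues modulo the $d_i$. Put $s_i=|C_i\cap X_S|$. Since $j\le3^{j/3}$ for every integer $j\ge0$,
\begin{equation}\label{eq:count}
|\mathcal T(q)|\le\prod_i|A_i|\le\prod_i s_i\le3^{s/3}.
\end{equation}
If some $A_i$ is empty, then so is $\mathcal T(q)$. Otherwise $h\le s$, and $|\mathcal T(q)|\le p\le H(n,s)$.
\end{proof}

\begin{myexm}
Take three disjoint unobservable cycles of lengths $2$, $3$ and $5$. In each, let the first state be initial and the last state secret. Then $n=10$, $T=28$, $p=30$ and $\mathcal T(X_0)=\{29\}$. The single test $R_{29}(X_0)\subseteq X_S$ shows that instant pre-opacity fails for every $K$.
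\end{myexm}

\subsection{Verification Algorithms}
We count operations on words of $O(n+\log|E|)$ bits in a random-access machine, so that a set of states occupies one word. Counting bit operations changes the bounds by a polynomial factor.

The first algorithm shares the predictions among all estimates. Since $k+1\in V(q)$ if and only if $k\in V(R_1(q))$, we have
\begin{equation}\label{eq:rec}
\kappa(q)=\begin{cases}
0&\text{if }\kappa(q')=0\text{ and }q\not\subseteq X_S,\\
\kappa(q')+1&\text{otherwise},
\end{cases}
\end{equation}
where $q'=R_1(q)$.

\begin{algorithm}
\SetKwInOut{Input}{input}\SetKwInOut{Output}{output}
\Input{$G$, $E_o$ and $X_S$}
\Output{$\Ki(G)$ and $\Kt(G)$}
Tabulate $R_1(q)$, $\dist(q,\mathcal N)$ and $f_{obs}(q,\sigma)$ for all $q\subseteq X$ and $\sigma\in E_o$\;
Find $Q_{obs}$ by a search from $X_0$\;
In the graph $q\to R_1(q)$ on nonempty sets, repeatedly delete a vertex of in-degree zero\;
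On each remaining cycle, set $\kappa=\infty$ if one of its vertices is a subset of $X_S$, and $\kappa=0$ otherwise\;
Apply \eqref{eq:rec} to the deleted vertices in reverse order\;
\Return the maxima in \eqref{eq:ins} and \eqref{eq:traj}\;
\caption{\textsc{Pre-Opa-Indices}}\label{alg}
\end{algorithm}

\begin{mythm}\label{thm:alg}
Both $\Ki(G)$ and $\Kt(G)$ can be computed
\begin{enumerate}[(i)]
\item in $O((\ell+1)2^n+n|E|)$ word operations;
\item in time $|Q_{obs}|\cdot\min\{3^{s/3},H(n,s)\}\cdot\poly(|G|)$.
\end{enumerate}
\end{mythm}
\begin{proof}
(i) We use Algorithm~\ref{alg}. The set $\mathcal N$ and the table entries for singletons are found by graph searches in $O(n|E|+n^3+\ell n^2)$ operations. For any larger $q$, with largest element $x$ in a fixed order, an entry is the union or the minimum of the entries for $q\setminus\{x\}$ and $\{x\}$. Thus Lines~1 and~2 are within the stated bound.

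Every vertex in Line~3 has out-degree one, so exactly the cycles remain. The sets $R_k(q)$ for a vertex $q$ of a cycle run through that cycle forever, which justifies Line~4. In Line~5, $R_1(q)$ is evaluated before $q$. Lines~3--6 take $O(2^n)$ operations.

(ii) Construct only the reachable part of the observer. Equation~\eqref{eq:traj} gives $\Kt(G)$ with polynomial work per estimate. For each estimate $q$, compute the $d_i$ and the $A_i$ in polynomial time. If no $A_i$ is empty, list $\mathcal T(q)$ in the cheaper of two ways: scan the $p\le H(n,s)$ candidates, or solve the simultaneous congruences for each tuple in $A_1\times\dots\times A_h$. By \eqref{eq:count}, there are at most $3^{s/3}$ tuples. Each system is solved, or found inconsistent, by the extended Euclidean algorithm.

Since $p\le\prod_i d_i\le3^{n/3}$, every listed $k$ has $O(n)$ bits. Hence $R_k(q)$ is computable in polynomial time by repeated squaring of the Boolean adjacency matrix. If some listed $k$ is revealing, then $\kappa(q)=\infty$. Otherwise $\kappa(q)$ is read off $R_0(q),\dots,R_{T-1}(q)$, by the proof of Theorem~\ref{thm:test}.
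\end{proof}

In particular, if $s=O(\log n)$, then verification costs only a polynomial factor more than constructing the observer.

\subsection{The Complexity of Pre-Opacity}
We first give a reduction that keeps close control of the number of states. Let $B=(Y,\Gamma,\delta,Y_0)$ be a nondeterministic finite automaton (NFA) with $Y_0\ne\emptyset$. Call $B$ \emph{mortal} if $\delta(Y_0,w)=\emptyset$ for some $w\in\Gamma^*$. Call a state $y$ \emph{blind} if there is a state $y'$ with $\delta(y,\gamma)=\{y'\}$ for every $\gamma\in\Gamma$. Reducing universality-type questions to opacity goes back to \cite{cassez}. The point of the next lemma is that a blind state costs only one state, although the alphabet is encoded in binary.

\begin{mylem}\label{lem:encode}
Let $B$ have $n_1$ blind states and $n_2$ other states. In polynomial time one can construct a system $G_B$ with at most $n_1+2|\Gamma|n_2+2$ states, two observable events, one initial state and one secret state, such that both indices of $G_B$ are $\infty$ if $B$ is mortal, and both are $0$ otherwise.
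\end{mylem}
\begin{proof}
Write $\Gamma=\{0,\dots,L-1\}$. Let $E_o=\{a,b\}$ and $E_{uo}=\{u_z:z\in Y\}$. A block $b^ia$ encodes the letter $\min\{i,L-1\}$. The system has the following states and transitions.
\begin{itemize}
\item A blind state $y$ has a $b$-loop and an $a$-transition to its successor $y'$.
\item Any other $y\in Y$ gives states $y=y_0,y_1,\dots,y_{L-1}$, with $f(y_i,b)=y_{\min\{i+1,L-1\}}$. If $\delta(y,i)\ne\emptyset$, we add a state $\hat y_i$, with $f(y_i,a)=\hat y_i$ and $f(\hat y_i,u_z)=z$ for all $z\in\delta(y,i)$.
\item The only secret state $x_S$ has loops on $a$ and $b$.
\item The only initial state $x_I$ goes to $x_S$ on $a$ and on $b$, and to $z$ on $u_z$ for each $z\in Y_0$.
\end{itemize}
This system is deterministic and live. From any non-secret state, after at most one unobservable event, it can execute $b$ forever without entering $x_S$. Hence all non-secret states lie in $\mathcal N$. If every estimate contains a non-secret state, both indices are therefore $0$. If some estimate equals $\{x_S\}$, both are $\infty$.

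Every string in $\{a,b\}^*$ is a possible observation. It consists of a sequence of blocks, encoding some $w\in\Gamma^*$, followed by a power of $b$. By induction on the number of blocks, the runs that read the blocks and avoid $x_S$ simulate exactly the runs of $B$ on $w$. Each such run can be continued to read the trailing $b$'s while avoiding $x_S$. So the estimate contains a non-secret state if and only if $\delta(Y_0,w)\ne\emptyset$.
\end{proof}

\begin{mythm}\label{thm:pspace}
Deciding $K$-step instant pre-opacity and deciding $K$-step trajectory pre-opacity are PSPACE-complete when $K$ is given in binary. Hardness holds for each fixed $K$, with two observable events, one initial state and one secret state.
\end{mythm}
\begin{proof}
To find a violation, guess an observation event by event, storing only the current estimate $q$. For the trajectory version, test whether $\dist(q,\mathcal N)>K$. For the instant version, guess $k$ in the window of Theorem~\ref{thm:window} and test $R_k(q)\subseteq X_S$ by repeated squaring. This uses polynomial space, so membership follows from Savitch's theorem.

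Universality of NFAs is PSPACE-hard \cite{SM}. Given an NFA, add a letter $\#$ and a state $\top$ that loops on every letter. On $\#$, accepting states go to $\top$ and the other original states have no transition. If $v$ is rejected, no run survives $v\#$. If every word is accepted, then some run survives every word over the enlarged alphabet. Thus the new automaton is mortal exactly when the given one is not universal, and Lemma~\ref{lem:encode} applies.
\end{proof}

PSPACE-hardness does not identify the base of the exponential. For that we use SETH \cite{IP}: for every $\varepsilon>0$ there is an $r$ such that satisfiability of $r$-CNF formulas with $\nu$ variables cannot be decided in time $O(2^{(1-\varepsilon)\nu})$. We also use the sparsification lemma \cite{IPZ}. For all $r$ and $\eta>0$, it gives a constant $C$ and an algorithm that, in time $2^{\eta\nu}\poly(\nu)$, writes such a formula as a disjunction of at most $2^{\eta\nu}$ formulas in $r$-CNF on the same variables, each with at most $C\nu$ clauses.

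The next construction spends only one state per variable, up to lower-order terms. As is customary in reductions to universality \cite{SM,FK}, the automaton looks for errors in its input. The device of repeating a test until a monotone assignment stops changing is taken from Lokshtanov, Marx and Saurabh \cite{LMS}.

\begin{mylem}\label{lem:sat}
Fix $r$ and $C$. From an $r$-CNF formula $\varphi$ with $\nu$ variables and $m\le C\nu$ clauses, one can construct in polynomial time an NFA with $2r+3$ letters, $\nu+O(\nu^{2/3})$ blind states and $O(\nu^{5/6})$ other states, which is mortal if and only if $\varphi$ is satisfiable.
\end{mylem}
\begin{proof}
\emph{Parameters.} We may assume that $\varphi$ has at least one clause and no empty clause. Let $\rho\ge4$ be the least even integer with $\rho^3-\rho\ge\nu$. Put
\[
(N_1,N_2,N_3)=(\rho-1,\rho,\rho+1),\qquad N=N_1N_2N_3.
\]
The $N_e$ are pairwise coprime and of size $O(\nu^{1/3})$, and $N=\nu+O(\nu^{2/3})$. After adding unused variables, we index the variables by $\mathbb Z_N$. A literal is a pair $(i,\beta)$, which is true when variable $i$ has value $\beta$.

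By Bertrand's postulate, we can choose distinct primes $M_1,\dots,M_4$ of size $O(\sqrt\nu)$, each larger than $\sqrt{\max\{m,N\}}$. By repeating clauses and literals, we arrange that the clauses are indexed by $\mathbb Z_{M_1}\times\mathbb Z_{M_2}$ and that each lists exactly $r$ literals.

\emph{Certificates.} The alphabet consists of $\#$ and the \emph{data letters} $(\beta,h)\in\{0,1\}\times\{0,\dots,r\}$. A data letter is \emph{marked} if $h\ne0$ and \emph{unmarked} if $h=0$. For a word $v=(\beta_0,h_0)(\beta_1,h_1)\cdots$ of data letters, let $J$ be the number of marked positions, and let $j(\tau)$ be the number of those strictly before position $\tau$. Call $v$ a \emph{certificate} if the following hold.
\begin{enumerate}
\item[(C1)] $\beta_\tau\le\beta_{\tau+N}$ whenever both positions exist.
\item[(C2)] $J$ is a positive multiple of $M_1M_2M_3M_4$.
\item[(C3)] For each marked position $\tau$, the $h_\tau$th literal of clause $(j(\tau)\bmod M_1,\,j(\tau)\bmod M_2)$ is $(\tau\bmod N,\beta_\tau)$.
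\end{enumerate}
We claim that a certificate exists if and only if $\varphi$ is satisfiable. Given a satisfying assignment, write its $N$ bits $M_1M_2M_3M_4$ times. In copy $j=0,1,\dots$, mark one position, belonging to a true literal of clause $(j\bmod M_1,j\bmod M_2)$, with the number of that literal in the clause. The result is a certificate.

Conversely, let $v$ be a certificate. For each position $\tau$, let $\theta_\tau$ be the assignment in which variable $i$ is $1$ if and only if $\beta_{\tau'}=1$ for some $\tau'\le\tau$ with $\tau'\equiv i\pmod N$. By (C1), $\theta_\tau$ gives variable $\tau\bmod N$ the value $\beta_\tau$. The sequence $\theta_0,\theta_1,\dots$ is monotone, so it changes at most $N$ times. Split the marked positions into consecutive groups of size $M_1M_2$. By (C2), there are at least $M_3M_4>N$ groups, so $\theta_\tau$ is constant on one of them. By the Chinese remainder theorem, that group refers to every clause. By (C3), the constant assignment satisfies $\varphi$.

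\emph{The automaton.} There is a state $\top$ that loops on every letter, and there are three components. Only the listed transitions exist.

1) \emph{Delay line.} The states are $D_0,\dots,D_N$, and $D_0$ is initial. State $D_0$ loops on all data letters, and also goes to $D_1$ on those with $\beta=1$. For $1\le i<N$, state $D_i$ goes to $D_{i+1}$ on every letter, including $\#$. State $D_N$ goes to $\top$ on data letters with $\beta=0$.

2) \emph{Counters.} For each $e\in\{1,2,3,4\}$, there is a copy of $\mathbb Z_{M_e}$ with initial state $0$. It adds $1$ on marked letters and stays in place on unmarked ones. Its nonzero states go to $\top$ on $\#$. One further initial state loops on unmarked letters and goes to $\top$ on $\#$.

3) \emph{Literal tests.} For each $e\in\{1,2,3\}$, there is a copy of $\mathbb Z_{N_e}\times\mathbb Z_{M_1}$ with initial state $(0,0)$. State $(i,j)$ goes to $(i+1,j)$ on unmarked letters and to $(i+1,j+1)$ on marked ones. There are also states $F_c$ for $c\in\mathbb Z_{M_2}$. On a marked letter $(\beta,h)$, state $(i,j)$ of copy $e$ goes in addition to $F_{c+1}$ for every $c$ such that the $h$th literal $(i',\beta')$ of clause $(j,c)$ satisfies
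\[
\beta'\ne\beta\quad\text{or}\quad i'\not\equiv i\pmod{N_e}.
\]
State $F_c$ loops on unmarked letters and goes to $F_{c+1}$ on marked ones. State $F_0$ goes to $\top$ on $\#$.

The states $\top,D_1,\dots,D_{N-1}$ are blind. The number of remaining states is
\[
3+M_2+\sum_{e=1}^4M_e+(N_1+N_2+N_3)M_1=O(\nu^{5/6}).
\]

\emph{Correctness.} Let $v$ be a word of data letters, and consider the input $v\#$. A run that leaves $D_0$ at position $\tau$ reads position $\tau+N$ from $D_N$. So the delay line reaches $\top$ exactly when (C1) fails. The counters reach $\top$ exactly when (C2) fails.

Suppose that (C2) holds. Copy $e$ of the literal test reads position $\tau$ from state $(\tau\bmod N_e,\,j(\tau)\bmod M_1)$. A run that moves to $F_{c+1}$ at this position ends $v$ in $F_{c+J-j(\tau)}$. This state is $F_0$ exactly when $c\equiv j(\tau)\pmod{M_2}$. Hence the literal tests reach $\top$ if and only if, at some marked $\tau$, the literal named in (C3) differs from $(\tau\bmod N,\beta_\tau)$ in its value, or in its index modulo some $N_e$. By the Chinese remainder theorem, this happens exactly when (C3) fails.

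Consequently, $\top$ is reached on $v\#$ if and only if $v$ is not a certificate. If $v$ is a certificate, only states among $D_1,\dots,D_N$ can remain after $v\#$, and no run survives $v\#^{N+1}$. Conversely, suppose that no run survives a word $w$. Since $D_0$ loops on data letters, $w$ has a prefix $v\#$ in which $v$ consists of data letters. This prefix cannot reach $\top$, so $v$ is a certificate.
\end{proof}

\begin{mythm}\label{thm:seth}
Fix $K\ge0$ and $0<\varepsilon<1$. Unless SETH fails, neither $K$-step instant pre-opacity nor $K$-step trajectory pre-opacity can be decided in time $2^{(1-\varepsilon)n}\poly(|G|)$. This holds even for deterministic systems with two observable events, $O(n)$ unobservable events, one initial state and one secret state.
\end{mythm}
\begin{proof}
Suppose that such an algorithm exists, and fix any $r$. Sparsify a given $r$-CNF formula with $\eta=\varepsilon/3$. By Lemmas~\ref{lem:sat} and~\ref{lem:encode}, each resulting formula gives a system of the stated kind with $\nu+O(\nu^{5/6})$ states, which is pre-opaque if and only if that formula is unsatisfiable. Satisfiability is therefore decided in time
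\[
2^{\varepsilon\nu/3}\,2^{(1-\varepsilon)(\nu+o(\nu))}\poly(\nu)=O(2^{(1-\varepsilon/2)\nu}).
\]
The exponent does not depend on $r$, so SETH fails.
\end{proof}

The exponential dependence on $s$ in Theorem~\ref{thm:alg}(ii) is also necessary under ETH, although we do not claim that its base is optimal. By sparsification, ETH is equivalent to the existence of $\eta>0$ such that satisfiability of $3$-CNF formulas with $m$ clauses cannot be decided in time $2^{\eta m}\poly(m)$ \cite{IPZ}.

\begin{mypro}
Under ETH, there is $\varepsilon>0$ such that, for each fixed $K$, $K$-step instant pre-opacity cannot be decided in time $2^{\varepsilon s}\poly(|G|)$, even when $|Q_{obs}|=1$.
\end{mypro}
\begin{proof}
We count the secret states in the prime encoding of Stockmeyer and Meyer \cite{SM}. Discard tautological clauses, and assign the $i$th prime to the $i$th variable. For each clause, take an unobservable cycle $\mathbb Z_d$ with initial state $0$, where $d$ is the product of the primes of its distinct variables. A state is secret if its residues modulo these primes lie in $\{0,1\}$ and satisfy the clause. The system has polynomial size, $Q_{obs}=\{X_0\}$, and $s\le7m$. By the Chinese remainder theorem, $V(X_0)$ is infinite if the formula is satisfiable, and empty otherwise. Take $\varepsilon=\eta/7$.
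\end{proof}

\section{Secrets Given by Sequence Patterns}\label{sec:5}
Yang and Yin also allow the secret to be a regular language $\Omega\subseteq E^*$, marked by a total deterministic automaton $G_\Omega$ with one initial state. In \emph{pattern pre-opacity}, the condition that the current state is secret is replaced by the condition that the string generated so far lies in $\Omega$. By \cite[Thm.~5]{YY}, each version of pattern pre-opacity is equivalent to the same version of pre-opacity for the product $G\times G_\Omega$, in which a state is secret if its second coordinate is marked. The product is live, so our upper bounds apply to it. We show that the resulting step bound is asymptotically exact.

\begin{mythm}
Let $n\ge1$ and $m\ge3$. Let $\Lambda(n,m)$ be the largest finite index of instant pattern pre-opacity over all systems with $n$ states and pattern automata with $m$ states, with any number of events. Then
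\begin{align*}
\Lambda(n,m)&\le n(m-1)(nm-1)+1,\\
\Lambda(n,m)&\ge n(m-2)(n(m-1)-1)+1.
\end{align*}
In particular, $\Lambda(n,m)=(1-O(1/m))\,n^2m^2$.
\end{mythm}
\begin{proof}
If all pattern states are marked, the index is $\infty$. If none is marked, it is $0$. Otherwise the product has $nm$ states, at most $n(m-1)$ of which are secret, and Theorem~\ref{thm:step} gives the upper bound.

For the lower bound, let $W=W_{n(m-1),\,n(m-2)}$, with all events unobservable. It has exactly $n$ non-secret states. Identify its state set with $X\times\{1,\dots,m-1\}$, where $|X|=n$, so that the non-secret states form $X\times\{1\}$. For every edge $e$ of $W$, say from $(x,i)$ to $(x',i')$, introduce an unobservable event $e$. In $G$, this event is defined only at $x$ and leads to $x'$. In $G_\Omega$, it leads from $i$ to $i'$, and from every other state to an absorbing state $m$. Mark all pattern states except $1$. The initial states of $G$ and $G_\Omega$ are the coordinates of the initial state of $W$.

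The system $G$ is live. On $X\times\{1,\dots,m-1\}$, the product induces exactly the graph of $W$. The remaining states $X\times\{m\}$ are secret and cannot be left. Hence the only estimate of the product has the same revealing instants as that of $W$. The proof of Theorem~\ref{thm:step} now gives the claimed index.
\end{proof}

\section{Conclusion}\label{sec:6}
For live systems with $n$ states and $1\le s<n$ secret states, the exact step bound for instant pre-opacity is $s(n-1)+1$. For $n\ge36$ and at most $s$ secret states, the exact window length is $H(n,s)$. Both notions of pre-opacity are PSPACE-complete and can be verified for all $K$ in time $2^n$ up to polynomial factors, with a base that is optimal under SETH. Two questions remain open here: the optimal base for the dependence on $s$, and whether the SETH bound persists when the number of unobservable events is also fixed.

\end{document}
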